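# A SHORT PROOF OF THE CHARACTERIZATION OF LIPSCHITZ STABILITY FOR CONTROL-CONSTRAINED PARABOLIC PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider parametric optimal control problems for a semilinear parabolic equation with sufficiently smooth data and a distributed control confined between uniformly separated bounds. Malanowski and Tröltzsch proved that a coercivity condition makes local solutions locally unique and Lipschitz continuous in $L^\infty$, and that it is necessary for this if the parameter includes all small bounded additive perturbations of the optimality system. A short proof of both statements is given. It rests on an equivalent norm of $L^\infty$ in which the projected gradient map is a contraction.

## 1 Introduction

A nonlinear control problem is typically differentiable in $L^\infty$, while its second derivative can be coercive only in $L^2$. Despite this *two-norm discrepancy*, Malanowski and Tröltzsch [10, Theorem 6.5] characterized $L^\infty$-Lipschitz stability for semilinear parabolic problems with control bounds. Coercivity off the strongly active set is sufficient, and it is necessary when the data depend strongly enough on the parameter. Related characterizations for ordinary differential equations and for elliptic equations are given in [5] and [11]. Later, Qui and Wachsmuth [12] characterized full stability by means of generalized differentiation. They work in $L^2$, with elliptic problems in which the discrepancy does not occur.

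The sufficiency proof in [10] has three main ingredients. Robinson's theorem [14] reduces the question to linear-quadratic problems. Stability of these is taken from [15], where an $L^2$-estimate is raised to $L^\infty$ through the scale of Lebesgue spaces. Optimality of the perturbed stationary points needs further estimates, for which [10] refers to earlier work. The necessity proof uses a converse of Robinson's theorem, Aubin's compactness lemma and Fredholm theory.

None of these tools is used below. From parabolic theory we take only the energy and maximum norm estimates for a linear equation. The discrepancy is handled by two elementary facts:

- The $L^2$-norm of a symmetric operator does not exceed its $L^\infty$-norm.
- If the reduced Hessian $B$ is coercive, then $I-\tau B$ is a contraction in the norm $\|v\|_\infty+\lambda\|v\|_2$ for suitable $\tau,\lambda>0$.

Banach's fixed point theorem then gives existence, local uniqueness and Lipschitz continuity for the nonlinear problem at once. The same two facts give necessity. In this direction we also assume less than [10], since uniqueness of stationary points is deduced rather than supposed.

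Several ideas are borrowed. The first fact is due to Krein [7] and Lax [8]. Solving a variational inequality by a projected contraction is classical in Hilbert space [9], and tuning a weight in a norm to obtain a contraction is familiar from other fields, see, e.g., [6]. The elimination of the state is standard [16]. Strongly active sets are treated as in [4, 10], and the device of moving the control away from its bounds comes from [5, 10]. What we add is the combination of these ideas, through Lemmas 3.3 and 5.1.

Section 2 states the problem and eliminates the state. Section 3 contains three lemmas on symmetric operators. Sufficiency is proved in Section 4. Necessity is proved in Section 5, which ends with the full theorem.

## 2 Preliminaries

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with boundary $\Gamma$, and put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. Let $Ay=-\sum_{i,j}D_j(a_{ij}D_iy)$, with co-normal derivative $\partial_\nu$, and let $\chi\in C(\bar\Omega)$. The parameter $h$ ranges over a bounded open subset $G$ of a Banach space $H$. The problem is

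$$
(\mathrm P_h)\qquad \text{minimize}\quad \mathcal J_h(y,u)=\int_Q\psi(y,u,h)\,dxdt+\int_\Sigma\beta(h)\,y\,dSdt
$$

subject to

$$
y_t+Ay+a(y,u,h)=0\ \text{ in }Q,\qquad \partial_\nu y+b(y,h)=0\ \text{ on }\Sigma,\qquad y(0)=\chi, \tag{2.1}
$$

$$
u\in\mathcal U:=\{u\in L^\infty(Q)\mid r^a\le u\le r^b\}.
$$

The dependence of $a,b,\psi$ on $(x,t)$ is suppressed. The map $\beta:G\to L^\infty(\Sigma)$ is Lipschitz continuous. In [10] it is zero except under condition (SD) of Section 5, and we include it to treat both cases together.

We write $\|\cdot\|_s$ for the norm of $L^s(Q)$, $(\cdot,\cdot)$ for the inner product of $L^2(Q)$, and $\|\cdot\|$ for the operator norm with respect to $L^\infty$. Pointwise relations hold almost everywhere. As usual,

$$W(0,T)=\{y\in L^2(0,T;H^1(\Omega))\mid y_t\in L^2(0,T;H^1(\Omega)')\}.$$

Let $W^\infty$ consist of those $y\in W(0,T)$ whose data $(y_t+Ay,\partial_\nu y,y(0))$, in the weak sense, belong to $L^\infty(Q)\times L^\infty(\Sigma)\times C(\bar\Omega)$. It carries the norm of these data. Adjoint states lie in the space $\widetilde W^\infty$ obtained by reversing time. A *solution* of $(\mathrm P_h)$ is a local minimizer $\zeta=(y,u)$ in $Z^\infty=W^\infty\times L^\infty(Q)$.

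The following assumptions, those of [10], are in force throughout.

**(A1)** For some $\vartheta\in(0,1]$, $\Gamma$ is of class $C^{2,\vartheta}$ and $a_{ij}=a_{ji}\in C^{1,\vartheta}(\bar\Omega)$. The operator $A$ is uniformly elliptic.

**(A2)** The function $a$ is measurable in $(x,t)$ and of class $C^2$ in $(y,u)$.

**(A3)** For $(y,u)$ in bounded sets and $h\in G$, the function $a$ and its first and second derivatives in $(y,u)$ are Lipschitz in $(y,u,h)$, uniformly in $(x,t)$. For bounded $u$ and $h\in G$, $|a(0,u,h)|$ has a majorant in some $L^s(Q)$ with $s>N/2+1$, and $a_y$ lies between a constant and a nondecreasing function of $|y|$.

**(A4)** The function $b$ satisfies the analogous conditions on $\Sigma$.

**(A5)** The function $\psi$ satisfies (A2) and (A3), apart from the bounds required of $a_y$.

**(A6)** $r^a,r^b\in L^\infty(Q)$ and $r^b-r^a\ge d$ for a constant $d>0$.

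**(A7)** A solution $\zeta_0=(y_0,u_0)\in Z^\infty$ of $(\mathrm P_{h_0})$ is given for some $h_0\in G$.

With $\mathcal H=\psi-pa$, the adjoint equation is

$$
-p_t+Ap=\mathcal H_y(y,u,p,h),\qquad \partial_\nu p+b_y(y,h)p=\beta(h),\qquad p(T)=0. \tag{2.2}
$$

Fix a finite exponent $\mu>N/2+1$, so that $\mu>2$. We use the following linear result, see [3] and [13, Section 3].

THEOREM **2.1** *Let $c_Q,c_\Sigma$ be measurable, with $|c_Q|,|c_\Sigma|\le k$. For square integrable data, the problem*

$$z_t+Az+c_Qz=f_Q,\qquad \partial_\nu z+c_\Sigma z=f_\Sigma,\qquad z(0)=z^0$$

*has a unique weak solution in $W(0,T)$, which depends continuously on the data. If $f_Q\in L^\mu(Q)$, $f_\Sigma\in L^\infty(\Sigma)$ and $z^0\in C(\bar\Omega)$, then $z\in C(\bar Q)$ and*

$$\|z\|_{C(\bar Q)}\le C(k)\big(\|f_Q\|_\mu+\|f_\Sigma\|_{L^\infty(\Sigma)}+\|z^0\|_{C(\bar\Omega)}\big).\qquad\diamond$$

In particular, $W^\infty$ and $\widetilde W^\infty$ are Banach spaces embedded in $C(\bar Q)$. For measurable $E\subset Q$ put

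$$V_E=\{v\in L^\infty(Q)\mid v=0\text{ off }E\}.$$

A bounded linear operator $R$ on $V_E$ is called *symmetric* if $(Rv,w)=(v,Rw)$ for all $v,w\in V_E$.

LEMMA **2.2** *There are open balls $\mathcal O\subset L^\infty(Q)$ about $u_0$ and $G_0\subset G$ about $h_0$, and constants $M,\kappa>0$, such that the following holds on $\mathcal O\times G_0$.*

(i) *Equations (2.1), (2.2) have a unique solution $(y,p)\in W^\infty\times\widetilde W^\infty$, and it is Lipschitz in $(u,h)$.*

(ii) *The function $j(u,h)=\mathcal J_h(y,u)$ satisfies $j_uv=(g,v)$, where $g(u,h)=\mathcal H_u(y,u,p,h)\in L^\infty(Q)$ is Lipschitz in $(u,h)$. The Fréchet derivative $B=g_u$ is symmetric and norm continuous in $(u,h)$, and $\|B\|\le M$.*

(iii) *The operator $B$ has the form*

$$Bv=mv+Kv,\qquad m\in L^\infty(Q),\qquad \|Kv\|_\infty\le\kappa\|v\|_\mu. \tag{2.3}$$

(iv) *If $v\in L^\infty(Q)$ and*

$$z_t+Az+a_yz=-a_uv,\qquad \partial_\nu z+b_yz=0,\qquad z(0)=0, \tag{2.4}$$

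*then*

$$(Bv,v)=\int_Q(\mathcal H_{yy}z^2+2\mathcal H_{yu}zv+\mathcal H_{uu}v^2)\,dxdt-\int_\Sigma p\,b_{yy}z^2\,dSdt. \tag{2.5}$$

◇

**Proof** By (A7), $a$ and $b$ are bounded along the reference solution. By the Lipschitz conditions, the first and second derivatives of $a,b,\psi$ are bounded on bounded sets. Thus (2.1), (2.2) is an equation $\mathcal E(\xi,u,h)=0$ for $\xi=(y,p)$, with values in the spaces of data. The map $\mathcal E$ is locally Lipschitz, and it is differentiable in $(\xi,u)$ with a jointly continuous derivative.

The operator $\mathcal E_\xi$ is block triangular, and its diagonal blocks are isomorphisms by Theorem 2.1. Let $\Lambda$ be its inverse at the reference point. Near that point, $\xi\mapsto\xi-\Lambda\mathcal E(\xi,u,h)$ is a uniform contraction, so it has a Lipschitz fixed point $\xi(u,h)$. The classical implicit function theorem for fixed $h$ gives $\xi_u=-\mathcal E_\xi^{-1}\mathcal E_u$, which is jointly continuous. The difference of two bounded states for the same $(u,h)$ solves a homogeneous linear problem and therefore vanishes. The same holds for adjoint states. This proves (i).

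The derivative $z=y_uv$ solves (2.4), and $q=p_uv$ solves

$$-q_t+Aq+a_yq=\mathcal H_{yy}z+\mathcal H_{yu}v,\qquad \partial_\nu q+b_yq=-p\,b_{yy}z,\qquad q(T)=0.$$

Testing (2.4) with $p$ gives $j_uv=(g,v)$. Hence $B$ represents $j_{uu}$ and is symmetric. The chain rule gives

$$Bv=\mathcal H_{uu}v+(\mathcal H_{uy}z-a_uq),$$

and (ii) follows if the balls are small. Theorem 2.1 bounds first $z$ and then $q$ in $C(\bar Q)$ by a multiple of $\|v\|_\mu$, which proves (iii). Testing (2.4) with $q$ gives (iv). □

Put $g_0=g(u_0,h_0)$ and $B_0=B(u_0,h_0)$. For $h\in G_0$, the solutions of $(\mathrm P_h)$ with control in $\mathcal O$ correspond to the local minimizers of $j(\cdot,h)$ on $\mathcal U\cap\mathcal O$. Such a minimizer $u$ is *stationary*, that is, $(g(u,h),w-u)\ge0$ for all $w\in\mathcal U$. For $u\in\mathcal U$, stationarity is equivalent to

$$u=r^a\ \text{ where } g(u,h)>0,\qquad u=r^b\ \text{ where } g(u,h)<0. \tag{2.6}$$

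For any $\tau>0$ it is also equivalent to $u=\Pi(u-\tau g(u,h))$, where $\Pi$ is the pointwise projection onto $[r^a,r^b]$.

## 3 Symmetric operators and the two norms

LEMMA **3.1** (Krein, Lax) *A symmetric operator $R$ on $V_E$ satisfies $\|Rv\|_2\le\|R\|\,\|v\|_2$.* ◇

**Proof** Let $\|v\|_2=1$. Then $\|R^nv\|_2^2=(R^{2n}v,v)\le\|R^{2n}v\|_2$. By induction, for $n=1,2,4,8,\dots$,

$$\|Rv\|_2^n\le\|R^nv\|_2\le|Q|^{1/2}\|R\|^n\|v\|_\infty.$$

Take $n$-th roots and let $n\to\infty$. □

In the next two lemmas, $B$ is any symmetric operator on $L^\infty(Q)$ of the form (2.3). From $\|v\|_\mu\le\|v\|_\infty^{1-2/\mu}\|v\|_2^{2/\mu}$ and Young's inequality we get

$$\|Kv\|_\infty\le\varepsilon\|v\|_\infty+C_\varepsilon\|v\|_2\qquad(\varepsilon>0), \tag{3.1}$$

where $C_\varepsilon>0$ depends only on $\varepsilon,\kappa,\mu$. The first lemma is the usual Legendre condition, cf. [10, Lemma 6.3].

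LEMMA **3.2** *If $\gamma\ge0$ and $(Bv,v)\ge\gamma\|v\|_2^2$ on $V_E$, then $m\ge\gamma$ on $E$.* ◇

**Proof** Otherwise, for some $\varepsilon>0$, there are sets $D\subset E$ of arbitrarily small positive measure on which $m\le\gamma-\varepsilon$. Taking $v=1_D$ gives $\gamma|D|\le(\gamma-\varepsilon)|D|+\kappa|D|^{1+1/\mu}$, which fails for small $|D|$. □

LEMMA **3.3** *Let $\gamma>0$ and $(Bv,v)\ge\gamma\|v\|_2^2$ on $V_E$. Then there are $\tau\in(0,1/\gamma]$ and $\lambda>0$ such that the norm $\|v\|_*=\|v\|_\infty+\lambda\|v\|_2$ satisfies*

$$\|v-\tau1_EBv\|_*\le(1-\tau\gamma/2)\|v\|_*\qquad\text{for all }v\in V_E. \tag{3.2}$$

*In particular, $1_EB$ is an isomorphism of $V_E$.* ◇

**Proof** Let $1/\tau=\max\{\gamma,\|B\|,\|m\|_\infty\}$ and $R=I-\tau1_EB$. This operator is symmetric on $V_E$, and $0\le(Rv,v)\le(1-\tau\gamma)\|v\|_2^2$ by Lemma 3.1 and the hypothesis. Hence

$$\|Rv\|_2\le(1-\tau\gamma)\|v\|_2.$$

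By Lemma 3.2, $0\le1-\tau m\le1-\tau\gamma$ on $E$. So (3.1) gives

$$\|Rv\|_\infty\le(1-\tau\gamma/2)\|v\|_\infty+\tau C_{\gamma/2}\|v\|_2.$$

Multiply the first estimate by $\lambda=2C_{\gamma/2}/\gamma$ and add the second to obtain (3.2). Since $\|\cdot\|_*$ is equivalent to $\|\cdot\|_\infty$, the Neumann series inverts $I-R=\tau1_EB$. □

## 4 Lipschitz stability: sufficiency

For $\alpha>0$ define

$$F_\alpha=\{(x,t)\in Q\mid |g_0(x,t)|\le\alpha\},\qquad \mathcal U_\alpha=\{u\in\mathcal U\mid u=u_0\text{ off }F_\alpha\}.$$

Let $\mathcal Q(z,v)$ be the right-hand side of (2.5) at the reference point. This is the second derivative in $(y,u)$ of the Lagrangian [10, (2.11)], which fixes the sign of the boundary term (misprinted in [10, (3.12)]). The coercivity condition of [10] reads:

**(AC)** There are $\alpha,\gamma>0$ such that $\mathcal Q(z,v)\ge\gamma(\|z\|_{W(0,T)}^2+\|v\|_2^2)$ whenever $v\in L^2(Q)$ vanishes off $F_\alpha$ and $z$ solves (2.4) at the reference point.

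The map $v\mapsto z$ is bounded from $L^2(Q)$ to $W(0,T)$, and $\mathcal Q$ is continuous on $W(0,T)\times L^2(Q)$. By (2.5) and the density of bounded functions, (AC) is equivalent to the existence of $\alpha,\gamma>0$ with

$$(B_0v,v)\ge\gamma\|v\|_2^2\qquad\text{for all }v\in V_{F_\alpha}. \tag{4.1}$$

THEOREM **4.1** *Let (A1)–(A7) and (4.1) hold. Then there are $\delta,\rho>0$ such that, for $\|h-h_0\|_H\le\rho$, the set $\mathcal D=\{u\in\mathcal U\mid\|u-u_0\|_\infty\le\delta\}$ contains exactly one stationary control $u_h$ of $(\mathrm P_h)$. The map $h\mapsto u_h$ is Lipschitz into $L^\infty(Q)$, and*

$$j(u,h)\ge j(u_h,h)+\tfrac\gamma4\|u-u_h\|_2^2\qquad\text{for all }u\in\mathcal D. \tag{4.2}$$

◇

**Proof** Put $F=F_\alpha$, and take $\tau$ and $\|\cdot\|_*$ from Lemma 3.3 for $B_0$ and $F$. Choose $0<\delta\le\alpha/(4M+\gamma)$, smaller than the radii of $\mathcal O$ and $G_0$, such that

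$$\|g(u,h)-g_0\|_\infty\le\frac\alpha2,\qquad \|B(u,h)-B_0\|\le\frac{\gamma}{4\|1\|_*}\le\frac\gamma4 \tag{4.3}$$

whenever $\|u-u_0\|_\infty\le\delta$ and $\|h-h_0\|_H\le\delta$. Off $F$, the function $g(u,h)$ then has the sign of $g_0$ and modulus at least $\alpha/2$. By (2.6), every stationary control in $\mathcal D$ belongs to $\mathcal U_\alpha$, and

$$\Phi_h(u)=\Pi(u-\tau g(u,h))$$

maps $\mathcal D\cap\mathcal U_\alpha$ into $\mathcal U_\alpha$.

Let $u,u'\in\mathcal D\cap\mathcal U_\alpha$ and $v=u-u'\in V_F$. Since $\Pi$ is pointwise nonexpansive, (4.3) yields

$$|\Phi_h(u)-\Phi_h(u')|\le|v-\tau1_FB_0v|+\frac{\tau\gamma}{4\|1\|_*}\|v\|_\infty\qquad\text{on }Q.$$

The norm $\|\cdot\|_*$ respects pointwise inequalities between moduli, so (3.2) gives

$$\|\Phi_h(u)-\Phi_h(u')\|_*\le\theta\|u-u'\|_*,\qquad\theta=1-\tau\gamma/4. \tag{4.4}$$

Moreover, $\Phi_{h_0}(u_0)=u_0$, and $\|\Phi_{h'}(u)-\Phi_{h''}(u)\|_*\le C\|h'-h''\|_H$ because $g$ is Lipschitz. Take $\rho\le\delta$ with $C\rho\le(1-\theta)\delta$. Then $\Phi_h$ maps the closed set $\{u\in\mathcal U_\alpha\mid\|u-u_0\|_*\le\delta\}\subset\mathcal D$ into itself and has a fixed point $u_h$ there. By (4.4), it is the only stationary control in $\mathcal D$, and

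$$\|u_{h'}-u_{h''}\|_*\le C(1-\theta)^{-1}\|h'-h''\|_H.$$

To prove (4.2), let $u\in\mathcal D$ and split $v=u-u_h$ into $v_1=1_Fv$ and $v_2=v-v_1$. By (2.6), $g(u_h,h)v\ge0$ pointwise, so $(g(u_h,h),v)\ge\frac\alpha2\|v_2\|_1$. Let $B$ be evaluated at $h$ and any point between $u_h$ and $u$. Using (4.1), (4.3), Lemma 3.1 and $\|v+v_1\|_\infty\le4\delta$, we get

$$(Bv,v)=(Bv_1,v_1)+(B(v+v_1),v_2)\ge\tfrac\gamma2\|v_1\|_2^2-4M\delta\|v_2\|_1.$$

Taylor's formula now gives

$$j(u,h)-j(u_h,h)\ge\tfrac\gamma4\|v_1\|_2^2+\big(\tfrac\alpha2-2M\delta\big)\|v_2\|_1.$$

Since $\frac\alpha2-2M\delta\ge\frac{\gamma\delta}2$ and $\|v_2\|_2^2\le2\delta\|v_2\|_1$, this proves (4.2). □

## 5 Lipschitz stability: necessity

The strong dependence condition of [10] is the following.

**(SD)** $H=H^0\times L^\infty(Q)\times L^\infty(\Sigma)\times L^\infty(Q)\times L^\infty(Q)\times L^\infty(\Sigma)$, and for $h=(h^0,\dots,h^5)$,

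$$\psi=\psi^0(y,u,h^0)+h^1y+h^3u,\quad \beta=h^2,\quad a=a^0(y,u,h^0)+h^4,\quad b=b^0(y,h^0)+h^5.$$

We shall vary only $h^3$, and we omit the argument $h_0$ from $j$, $g$ and $B$. Replacing $h_0^3$ by $h_0^3-f$ leads to the problem

$$(\mathrm T_f)\qquad\text{minimize } j(u)-(f,u)\ \text{ over } u\in\mathcal U\cap\mathcal O,$$

whose gradient is $g(u)-f$. All we need from stability is this property:

**(S)** There is a map $S$ from a closed ball about $0$ in $L^\infty(Q)$ to $\mathcal U\cap\mathcal O$, Lipschitz in $L^\infty$ with constant $\ell>0$, such that $S(0)=u_0$ and $S(f)$ is a local minimizer of $(\mathrm T_f)$.

The conclusion of the next lemma is among the hypotheses of the necessity proof in [10, Section 6]. A reader who grants that hypothesis may go directly to Theorem 5.2. The continuation step imitates the usual argument for resolvents of monotone operators [2, Proposition 7.1].

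LEMMA **5.1** *If* (S) *holds, there is $\sigma>0$ with the following property. If $\|f\|_\infty\le\sigma$, $\|u-u_0\|_\infty\le\sigma$ and $u$ is stationary for $(\mathrm T_f)$, then $u=S(f)$.* ◇

**Proof** For $c\ge0$, call a Lipschitz map $S_c$, from a closed ball about $0$ in $L^\infty(Q)$ into $L^\infty(Q)$, a *$c$-branch* if

$$S_c(0)=u_0,\qquad S_c(w)=S\big(w-c(S_c(w)-u_0)\big).$$

Thus $S$ is a $0$-branch. We construct a $c$-branch with $c>M$.

*Step 1: a $c$-branch with Lipschitz constant $L$ yields a $(c+\frac1{2L})$-branch.* Let $\rho$ be the radius of its domain. For $\|w\|_\infty\le\rho/2$, the map $f\mapsto w-\frac1{2L}(S_c(f)-u_0)$ is a $\frac12$-contraction of that domain into itself. Its fixed point $f(w)$ is Lipschitz in $w$, and $f(0)=0$. The required branch is $w\mapsto S_c(f(w))$. In particular, there is a $c_1$-branch with $c_1=1/(2\ell)$.

*Step 2: all $c$-branches with $c\ge c_1$ have a common Lipschitz constant.* For $w$ and $w+e$ in the domain of $S_c$, put $u(s)=S_c(w+se)$, $0\le s\le1$. As a Lipschitz curve in the Hilbert space $L^2(Q)$, it is differentiable almost everywhere and is the integral of its derivative [1, Appendix]. Fix a point $s\in(0,1)$ of differentiability, and put

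$$v=\dot u(s),\qquad B=B(u(s)),\qquad E=\{r^a<u(s)<r^b\}.$$

The difference quotients are bounded in $L^\infty$, and off $E$ the left and right quotients have opposite signs. Hence $v\in V_E$.

Let $E_n=\{r^a+\frac1n\le u(s)\le r^b-\frac1n\}$. For $s'$ near $s$ the bounds remain inactive on $E_n$, so

$$g(u(s'))+c(u(s')-u_0)=w+s'e\qquad\text{on }E_n.$$

Since $g$ is Fréchet differentiable in $L^\infty$ and $B$ is $L^2$-bounded, we may differentiate in $L^2$. As $n$ is arbitrary, we obtain

$$Bv+cv=e\qquad\text{on }E. \tag{5.1}$$

Local minimality of $u(s)$ gives $(B\varphi,\varphi)\ge0$ for $\varphi\in V_{E_n}$, and hence for $\varphi\in V_E$ by $L^2$-approximation. Testing (5.1) with $v$ therefore gives $c_1\|v\|_2\le\|e\|_2$. Also $m\ge0$ on $E$ by Lemma 3.2, so (5.1) and (3.1) imply

$$c_1\|v\|_\infty\le\|e\|_\infty+\|Kv\|_\infty\le\|e\|_\infty+\tfrac{c_1}2\|v\|_\infty+C_{c_1/2}\,c_1^{-1}\|e\|_2.$$

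Thus $\|v\|_\infty\le L\|e\|_\infty$, where $L$ depends only on $c_1,\kappa,\mu,|Q|$. Integration over $s$ proves the claim.

*Step 3.* By Step 2, finitely many applications of Step 1 produce a $c$-branch with $c>M$. Let $u,f$ be as in the statement, with $\sigma$ so small that $u'=S_c(f+c(u-u_0))$ is defined. Then $u'=S(f')$ with $f'=f+c(u-u')$. Adding the variational inequalities for $u$ and $u'$ and using Lemma 3.1, we find

$$0\ge(g(u)-g(u')+f'-f,\,u-u')\ge(c-M)\|u-u'\|_2^2.$$

So $u=u'$ and $f=f'$, that is, $u=S(f)$. □

THEOREM **5.2** *If (A1)–(A7) and* (S) *hold, then (4.1) holds with $\gamma=1/\ell$ and some $\alpha>0$.* ◇

**Proof** Put $\alpha=\sigma/2$ and $F=F_\alpha$. Let $u\in\mathcal U_\alpha$ be close to $u_0$, and set $f=1_Fg(u)$. Then $\|f\|_\infty\le\sigma$. The gradient $g(u)-f$ vanishes on $F$ and has the sign of $g_0$ off $F$, so $u$ is stationary for $(\mathrm T_f)$. By Lemma 5.1,

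$$u=S(1_Fg(u))\qquad\text{for all }u\in\mathcal U_\alpha\text{ near }u_0. \tag{5.2}$$

For small $s>0$ let $u^s=u_0+s1_F\big(\frac12(r^a+r^b)-u_0\big)$. By (A6), its distance from both bounds is at least $sd/2$ on $F$. Given $v\in V_F$, we may therefore apply (5.2) to $u^s+\eta v$ for small $|\eta|$, and obtain

$$\|\eta v\|_\infty\le\ell\,\|1_F(g(u^s+\eta v)-g(u^s))\|_\infty.$$

By (5.2), $u^s$ is also a local minimizer of some $(\mathrm T_f)$, so $(B(u^s)v,v)\ge0$. Divide the displayed inequality by $|\eta|$, let $\eta\to0$, and then let $s\to0$. For the symmetric operator $R=1_FB_0$ on $V_F$ this gives

$$(Rv,v)\ge0,\qquad \|Rv\|_\infty\ge\ell^{-1}\|v\|_\infty. \tag{5.3}$$

Let $0<\varepsilon<\ell^{-1}$. Lemma 3.3, applied to $B_0+\varepsilon I$, shows that $R+\varepsilon I$ is invertible on $V_F$. The inverse is symmetric, and by (5.3) its norm is at most $(\ell^{-1}-\varepsilon)^{-1}$. By Lemma 3.1 the same bound holds in $L^2$. Letting $\varepsilon\to0$, we get $\|Rv\|_2\ge\ell^{-1}\|v\|_2$.

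Thus $R$ extends to a bounded nonnegative self-adjoint operator on $L^2(F)$ which is bounded below in norm by $\ell^{-1}$. Its spectrum lies in $[\ell^{-1},\infty)$, and (4.1) follows. □

We can now assemble Theorem 6.5 of [10].

THEOREM **5.3** *Let (A1)–(A7) hold. Then* (AC) *implies the following property.*

**(LC)** *There are $\rho_1,\rho_2,\ell>0$ such that, for $\|h-h_0\|_H\le\rho_1$, problem $(\mathrm P_h)$ has exactly one solution $\zeta_h=(y_h,u_h)$ with $\|\zeta_h-\zeta_0\|_{Z^\infty}\le\rho_2$. This solution has a unique adjoint state $p_h$, and any two such parameters $h',h''$ satisfy*

$$\|y_{h'}-y_{h''}\|_{C(\bar Q)},\ \ \|u_{h'}-u_{h''}\|_\infty,\ \ \|p_{h'}-p_{h''}\|_{C(\bar Q)}\ \le\ \ell\,\|h'-h''\|_H.$$

*If* (SD) *holds as well, then* (LC) *implies* (AC). ◇

**Proof** Assume (AC). Take $u_h$ and $\delta$ from Theorem 4.1, and let $y_h,p_h$ be the associated state and adjoint state. By Lemma 2.2(i), they are Lipschitz in $h$ with values in $W^\infty$ and $\widetilde W^\infty$, hence in $C(\bar Q)$. Put $\rho_2=\delta$, and choose $\rho_1\le\rho$ so small that $\|\zeta_h-\zeta_0\|_{Z^\infty}<\delta$. By (4.2), $\zeta_h$ is a solution. Any solution in the ball has a stationary control in $\mathcal D$, and so equals $\zeta_h$.

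Conversely, assume (SD) and (LC). By (A7) and uniqueness, $\zeta_{h_0}=\zeta_0$. For small $f$, the map $S(f)=u_h$ with $h=h_0-(0,0,0,f,0,0)$ therefore satisfies (S). Theorem 5.2 gives (4.1), which is equivalent to (AC). □

REMARK **5.4** The sufficiency proof gives uniqueness among all stationary points in the ball. The necessity proof uses uniqueness only to identify $\zeta_{h_0}$ with $\zeta_0$. Theorem 5.3 thus holds whether uniqueness in (LC) refers to local minimizers or to stationary points. ◇
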